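# The exact Bayes risk and the efficiency of score-driven filters with many time-varying parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare score-driven filters with the exact Bayes filter when the number of time-varying parameters grows in proportion to the sampling frequency. Observations depend on a linear index through a known, general density. The regressors are independent and sub-Gaussian, and the coefficients are independent stationary Gaussian processes. We prove that the long-run Kullback-Leibler (KL) risk of the Bayes filter is the value of an explicit one-dimensional minimization. The same formula gives its mean squared error (MSE) under a non-degeneracy condition. Under a regularity condition on the density, a score-driven filter is optimal among smooth observation-driven filters with arbitrary lag weights. In the non-degenerate case it never attains the Bayes risk. However, if the density is log-concave in the index and the coefficients are Ornstein-Uhlenbeck processes, its MSE is at most $4/e\approx1.47$ times the Bayes MSE, and its expected log score falls short by at most $\log2-1/2$. Both constants are sharp. They also hold for Student's $t$ location models, and we obtain their sharp counterparts for rough and smooth coefficient paths. A circular model shows that no such MSE bound holds for all densities.

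**Keywords:** score-driven models, non-linear filtering, Bayes risk, in-fill asymptotics, high-dimensional time-varying regression.

## 1 Introduction

The score-driven models of Creal et al. (2013) and Harvey (2013) replace an intractable filtering problem by a simple recursion. In the simulations of Koopman et al. (2016), this recursion forecasts almost as well as the state-space model that generated the data. How much can be lost by the replacement? The difficulty is that the benchmark, the risk of the exact non-linear filter, is rarely known.

Existing theory approaches the question from several sides. Blasques et al. (2015) justify the direction of a single update. Hansen and Tong (2026) compare a single score update with a Bayesian update from a given Gaussian or conjugate prior. Donker van Heel et al. (2026) bound the tracking error of gradient-based filters. Building on Nelson and Foster (1994), Beutner, Lin and Lucas (2023, henceforth BLL) show that under in-fill asymptotics the true score is the best forcing variable for an observation-driven recursion. Livieri and Palmari (2026) study when this local ranking carries over to stationary risk. Banerjee and Gurvich (2025) prove near-optimality of a score-corrected Kalman filter in a linear system with additive noise.

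The in-fill results keep the number of parameters fixed, so that the filtering error vanishes and the problem becomes locally linear. BLL also point out a boundary case, in which one observation carries information of order $h$ about a parameter, where $h$ is the sampling interval (their Section 5.3). Consistency then fails, and their optimality theorem does not apply. We take this case as our starting point and include $d=\kappa/h$ such parameters. Together they have a first-order effect on every observation, and the filtering problem stays non-linear in the limit. With independent regressors and independent stationary Gaussian coefficients, we obtain three results.

First, we determine the long-run risk of the best of *all* filters (Theorem 1). The formula depends on the observation density through one scalar function and on the coefficient spectra through another. It plays the role of the Kolmogorov-Szegő prediction formula for these non-linear, non-Gaussian state-space models. It requires neither log-concavity nor Markov dynamics.

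Second, we find the best filter in a class with arbitrary lag weights and an arbitrary smooth forcing variable (Theorem 2). For regular densities it is score-driven, with the score taken from the observation density after averaging over the filtering error.

Third, we compare the two risks (Theorem 3). Under a shape condition implied by log-concavity, the worst-case MSE ratio is exactly $\alpha^\alpha e^{1-\alpha}$, where $\alpha$ bounds the rate at which the coefficient spectra decay. This equals $4/e$ for Ornstein-Uhlenbeck (OU) coefficients and is below $1.02$ for fractional OU coefficients with Hurst index $0.1$. Without the shape condition the ratio is unbounded (Proposition 1).

Several ideas come from other fields. Barbier et al. (2019) determined the Bayes risk of high-dimensional generalized linear models with *constant* coefficients. Our proof of Theorem 1 uses the adaptive interpolation of Barbier and Macris (2019), in the Hamilton-Jacobi form of Mourrat (2021), and adds observations one at a time as in Reeves and Pfister (2019). The new steps reduce an optimization over time profiles to a scalar one and extract the causal filtering error from it. Vakili and Hassibi (2008) studied the linear Gaussian case by random matrix methods.

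Theorem 2 is a rigorous and more general version of the variational approach to online learning of Kinouchi and Caticha (1992) and Vicente et al. (1998). Related limit theory for stochastic gradient descent is given by Ben Arous et al. (2022), and the use of a predictive score goes back to Masreliez (1975). Theorems 1 and 3 are our main contributions.

Section 2 gives an example and Section 3 the set-up. Section 4 states the results, Section 5 applies them, and Section 6 concludes. All proofs are in the appendix.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. Constants $C$ may differ between occurrences and do not depend on $d$.

## 2 A motivating example

Consider the regression $y_i=x_i^\top\psi(ih)+\sigma\epsilon_i$, with $x_i\sim\mathcal N(0,I_d/d)$ and standard normal $\epsilon_i$. The coordinates of $\psi$ are independent OU processes with unit variance and mean-reversion rate $a$. Let $d\to\infty$ with $dh=\kappa$.

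By Theorem 2, the long-run MSE per coefficient of the best score-driven filter solves
$$v_S^2=2\kappa a(1-v_S)(\sigma^2+v_S).$$
By Theorem 1, the corresponding error of the Kalman filter satisfies
$$\sigma^2+v_B=\min_{0<v\le1}\,(\sigma^2+v)\exp\Big\{\frac{\kappa a(1-v)^2}{2v}\Big\}.$$
For $\sigma=1$ and $\kappa a=0.1$, these give $v_S\approx0.408$ and $v_B\approx0.399$. If $\sigma\downarrow0$ and then $\kappa a\downarrow0$, we have $v_S\sim2\kappa a$ and $v_B\sim e\kappa a/2$, so the ratio tends to $4/e$.

The gap has a simple source. When one coefficient is updated, the errors in all the others act as additional noise. A score-driven filter processes each observation once, whereas the exact filter reinterprets old observations as later data remove part of this noise. We show that, across a large class of non-linear models, this advantage is never larger than in the noiseless linear regression.

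## 3 General set-up

Fix $\kappa>0$, and put $h=\kappa/d$ and $t_i=ih$. We observe $(x_i,y_i)$ for $i\ge1$ and write $\mathcal F_i$ for the $\sigma$-field of the first $i$ pairs. Limits are as $d\to\infty$ unless stated otherwise.

**Assumptions:**

**DGP.1** *Coefficients.* The coordinates of $\psi(t)\in\mathbb R^d$ are independent processes. They fall into finitely many groups $b$, of sizes $d_b$, with $d_b/d\to\pi_b>0$. Those in group $b$ are copies of a centered stationary Gaussian process $\xi_b$ with covariance $c_b(t)=(2\pi)^{-1}\int e^{\mathrm i\omega t}f_b(\omega)\,d\omega$, where $f_b$ is integrable. We normalize $\sum_b\pi_bc_b(0)=1$.

**DGP.2** *Regressors.* The variables $\sqrt d\,x_{ij}$ are i.i.d. and independent of $\psi$. Their law is fixed and sub-Gaussian, with mean zero and variance one.

**DGP.3** *Observations.* Given $\psi$ and the regressors, the $y_i$ are independent with densities $q_{\lambda_i}=q(\cdot\,;\lambda_i)$ relative to a $\sigma$-finite measure $dy$ on a Euclidean space, where $\lambda_i=x_i^\top\psi(t_i)$. The law $q_\lambda$ is not constant in $\lambda$, and
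$$\mathrm{KL}(q_\lambda\|q_{\lambda'})\le C(\lambda-\lambda')^2e^{C(|\lambda|+|\lambda'|)}.$$

The Bayes risks for the parameter and for the density are
$$\mathcal E_i=\min_\theta\,d^{-1}\mathbb E|\theta-\psi(t_i)|^2,\qquad \mathcal K_i=\min_{\hat p}\,\mathbb E\,\mathrm{KL}(q_{\lambda_i}\|\hat p).$$
Here $\theta$ is any $\mathcal F_{i-1}$-measurable vector, and $\hat p$ is any density forecast based on $\mathcal F_{i-1}$ and $x_i$. Thus $\mathcal K_i=I(\psi;y_i\mid x_i,\mathcal F_{i-1})$. By stationarity, both risks are nonincreasing in $i$.

The observation density enters our results through a scalar experiment. For $v\in[0,1]$, let $M\sim\mathcal N(0,1-v)$ and $Z\sim\mathcal N(0,1)$ be independent, put $\Lambda=M+\sqrt vZ$, and draw $Y$ from $q_\Lambda$. One may think of $M$ as the filtered index and of $v$ as its error variance. The predictive density and, for $v>0$, its score are
$$p_v(y;m)=\mathbb E\,q(y;m+\sqrt vZ),\qquad S_v(y,m)=\partial_m\log p_v(y;m)=v^{-1}\mathbb E[\Lambda-m\mid Y=y,M=m].$$
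Define
$$H(v)=\mathbb E\,\mathrm{KL}\big(q_\Lambda\|p_v(\cdot\,;M)\big)=I(\Lambda;Y\mid M),\qquad J(v)=\mathbb E\,S_v(Y,M)^2 .$$
Lemma A.1 shows that $H$ is strictly increasing and strictly concave, with $H'=J/2$, and that $J_0=J(0):=J(0+)$ is finite.

The dynamics enter through
$$\varphi(r)=\sum_b\pi_b\,\frac{\kappa}{4\pi}\int_{\mathbb R}\log\Big(1+\frac{rf_b(\omega)}{\kappa}\Big)d\omega,\qquad r\ge0 .$$
We also use the conjugate functions
$$H^*(r)=\max_{0\le v\le1}\{H(v)-rv/2\},\qquad R(v)=\sup_{r\ge0}\{\varphi(r)-rv/2\}.$$

**Motivating example (continued).** Here $H(v)=\frac12\log(1+v/\sigma^2)$. The OU spectrum $f(\omega)=2a/(a^2+\omega^2)$ gives
$$\varphi(r)=\tfrac12\big(\sqrt{\kappa^2a^2+2\kappa ar}-\kappa a\big),\qquad R(v)=\frac{\kappa a(1-v)^2}{4v}.\tag{3.1}$$

## 4 Asymptotic theory

### 4.1 The Bayes risk

Define $v_B\in(0,1]$ by
$$H(v_B)=\min_{0<v\le1}\{H(v)+R(v)\}=\min_{r\ge0}\{\varphi(r)+H^*(r)\}.\tag{4.1}$$
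Appendix A shows that the two minima agree.

**Theorem 1 (Bayes Risk).** *Let Assumptions DGP.1–DGP.3 hold.*

*(a) For every $t>0$, $\liminf_d\mathcal K_{\lfloor t/h\rfloor}\ge H(v_B)$. Moreover, $\lim_{t\to\infty}\limsup_d\mathcal K_{\lfloor t/h\rfloor}=H(v_B)$.*

*(b) Suppose $J(1)>0$. For every $t>0$, $\liminf_d\mathcal E_{\lfloor t/h\rfloor}\ge v_B$. Moreover, $\lim_{t\to\infty}\limsup_d\mathcal E_{\lfloor t/h\rfloor}=v_B$.*

The condition $J(1)>0$ says that $\mathbb E[\Lambda\mid Y]$ is not identically zero. It excludes, for example, densities that are even in $\lambda$, for which the sign of $\psi$ is not identified. The minimizers in (4.1) need not be unique.

### 4.2 The optimal observation-driven filter

For a coordinate $j$ in group $b$, consider filters of the form
$$\theta_{ij}=\sum_{k<i}\Gamma_b(t_i,t_k)\,x_{kj}\,g(t_k,y_k,x_k^\top\theta_k).\tag{4.2}$$
An exponential kernel $\Gamma_b$ gives the usual first-order recursion. Other kernels give multi-component and long-memory filters. The forcing variable $g$ may be the score of a mis-specified model, or not a score at all.

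Call a function $G(y)$ *moderate* if $\int|G|^kq_\lambda\,dy\le C_ke^{C_k|\lambda|}$ for every $k$. Call the filter *admissible* if $\Gamma_b$ and $g$ do not depend on $d$ and, on every bounded time interval:

- each $\Gamma_b(t,s)$ is continuous on $\{s\le t\}$;
- $g(t,y,m)$ is three times continuously differentiable in $m$, and these three derivatives are uniformly bounded;
- $g$ and $\partial_mg$ are continuous in $(t,m)$, and $\sup_t|g(t,y,0)|$ is moderate.

The next assumption makes the predictive score admissible.

**SD** *Regular density.* We have $\log q(y;\lambda)=\ell_1(y,\lambda)+\ell_2(y,\lambda)$, where $\ell_1$ is concave and differentiable in $\lambda$, the function $\partial_\lambda\ell_1(y,0)$ is moderate, and $\ell_2$ is Lipschitz in $\lambda$ uniformly in $y$.

For a bounded measurable function $\rho\ge0$, consider the scalar linear observations
$$dO_b(s)=\sqrt{\rho(s)/\kappa}\;\xi_b(s)\,ds+dW_b(s),\qquad s\ge0,\tag{4.3}$$
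where $W_b$ is an independent Brownian motion. Put $P[\rho](t)=\sum_b\pi_b\operatorname{Var}(\xi_b(t)\mid O_b(s),s\le t)$.

**Theorem 2 (Optimal Filter).** *Let Assumptions DGP.1–DGP.3 hold.*

*(a) The equation $v(t)=P[J\circ v](t)$ has a unique solution. It is continuous and nonincreasing. As $t\to\infty$, it tends to the largest root $v_S\in(0,1]$ of*
$$v=2\varphi(J(v))/J(v),\tag{4.4}$$
*where the right-hand side is read as one if $J(v)=0$.*

*(b) Let $i=\lfloor t/h\rfloor$. Every admissible filter satisfies*
$$\lim_d d^{-1}\mathbb E|\theta_i-\psi(t_i)|^2\ge v(t),\qquad \liminf_d\mathbb E\,\mathrm{KL}\big(q_{\lambda_i}\|p(\cdot\,;x_i^\top\theta_i)\big)\ge H(v(t)),$$
*for every fixed family of densities $p(\cdot\,;m)$ that is continuous in total variation.*

*(c) Under Assumption SD, both bounds are attained as limits by $p=p_{v(t)}$ and the admissible filter with*
$$g(s,y,m)=S_{v(s)}(y,m),\qquad \Gamma_b(t,s)=\operatorname{Cov}\big(\xi_b(t),\xi_b(s)\mid O_b(u),u\le s\big),\qquad \rho=J\circ v .$$

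With one group of OU coefficients, the filter in (c) is the score-driven recursion
$$\theta_{i+1}=e^{-ah}\Big[\theta_i+v(t_i)\,\nabla_\theta\log p_{v(t_i)}(y_i;x_i^\top\theta_i)\Big],\qquad \dot v=2a(1-v)-\kappa^{-1}v^2J(v),\quad v(0)=1 .$$
Its gain is deterministic, and each step costs $O(d)$ operations.

### 4.3 Efficiency

We now compare $v_S$ with $v_B$.

**Assumptions:**

**EF.1** *Shape.* The function $v\mapsto vJ(v)$ is nondecreasing on $(0,1]$.

**EF.2** *Spectral decay.* For some $\alpha>1$, each function $\omega\mapsto\omega^\alpha f_b(\omega)$ is nondecreasing on $(0,\infty)$.

The quantity $vJ(v)\in[0,1]$ is the fraction of the index error variance that one observation removes. By Lemma A.1, EF.1 holds whenever $q(y;\lambda)$ is log-concave in $\lambda$. It also holds for location models with self-decomposable errors. Assumption EF.2 holds with $\alpha=2$ for OU processes and for their independent sums.

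**Theorem 3 (Efficiency Bound).** *Let Assumptions DGP.1–DGP.3 hold, with $J(1)>0$.*

*(a) For every $\kappa>0$, we have $v_B<v_S$. As $\kappa\downarrow0$, both are asymptotic to $2\varphi(J_0)/J_0$.*

*(b) Under Assumptions EF.1 and EF.2, with $C_\alpha=\alpha^\alpha e^{1-\alpha}$,*
$$v_S\le C_\alpha v_B,\qquad H(v_S)-H(v_B)\le\tfrac12v_SJ(v_S)\log C_\alpha\le\tfrac12\log C_\alpha .$$

*(c) For every $\alpha>1$, neither $C_\alpha$ nor $\frac12\log C_\alpha$ can be lowered, even among models that also satisfy SD.*

For $\alpha=2$ the constants are $4/e$ and $\log2-1/2$. A difference in KL risk is a difference in expected log score, so the second bound concerns the usual forecast criterion.

Part (a) links our results to the fixed-dimensional theory. For OU coefficients, as $\kappa\downarrow0$,
$$2\varphi(J_0)/J_0\sim h^{1/2}(J_0/d)^{-1/2}(2a)^{1/2}.$$
This is the variance in Corollary 2 of BLL, with information $J_0/d$ per coefficient.

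## 5 Illustrative examples

### 5.1 Volatilities, tails, counts and robust location

Assumptions DGP.3, SD and EF.1 hold when $\lambda$ is the log variance of a Gaussian distribution, the log scale of a Student's $t$ distribution, a log Pareto tail shape, a log Poisson intensity, or a log odds. In each case $\log q$ is concave in $\lambda$, the score at zero is moderate, and a second-order expansion gives DGP.3.

They also hold for Student's $t$ location models with any degrees of freedom. There $\log q$ has bounded first and second derivatives, and the error law is self-decomposable (Halgreen, 1979).

In all these models with OU coefficients, no filter can lower the long-run MSE of the optimal score-driven filter by more than $1-e/4\approx32\%$.

### 5.2 Rough coefficients

A fractional OU process with Hurst index $(\alpha-1)/2$ has $f(\omega)\propto|\omega|^{2-\alpha}/(a^2+\omega^2)$, which satisfies EF.2. Hurst index $0.1$ gives $C_{1.2}\approx1.019$. For every density in Section 5.1 and every $\kappa$, the filter of Theorem 2 is then within two percent of the Bayes MSE.

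### 5.3 Circular data

Let $q(y;\lambda)=\{1+\frac12\cos(y-\gamma\lambda)\}/(2\pi)$ on $[0,2\pi)$, with one group of OU coefficients. Then DGP.3 and SD hold, and $J(1)>0$.

**Proposition 1.** *There is a constant $a_0>0$ such that, if $\kappa a=a_0/\gamma^2$, then $v_B\to0$ and $v_S\to1$ as $\gamma\to\infty$.*

Here the Bayes filter is almost exact, while every admissible filter does little better than ignoring the data. Assumption EF.1 therefore cannot simply be dropped.

## 6 Conclusions

With many time-varying coefficients, the risk of the exact non-linear filter can be computed and compared with that of the best score-driven filter. Under a shape condition on the density, the loss has a sharp bound that depends only on the decay of the coefficient spectra.

The results assume a single index, independent regressors and Gaussian coefficients, and the optimal filter uses the true density and spectra. We have not treated the estimation of these inputs.

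## References

Banerjee, I. and I. Gurvich (2025). Goggin's corrected Kalman filter: Guarantees and filtering regimes. arXiv:2502.14053.

Barbier, J., F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS 116*, 5451–5460.

Barbier, J. and N. Macris (2019). The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference. *Probability Theory and Related Fields 174*, 1133–1185.

Ben Arous, G., R. Gheissari, and A. Jagannath (2022). High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. *NeurIPS 35*.

Beutner, E., Y. Lin, and A. Lucas (2023). Consistency, distributional convergence, and optimality of score-driven filters. Working paper.

Blasques, F., S. J. Koopman, and A. Lucas (2015). Information-theoretic optimality of observation-driven time series models for continuous responses. *Biometrika 102*, 325–343.

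Creal, D., S. J. Koopman, and A. Lucas (2013). Generalized autoregressive score models with applications. *Journal of Applied Econometrics 28*, 777–795.

Donker van Heel, S., R.-J. Lange, B. van Os, and D. van Dijk (2026). Gradient-based filtering under misspecification: Stability and error bounds. arXiv:2502.05021.

Guo, D., S. Shamai, and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory 51*, 1261–1282.

Halgreen, C. (1979). Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 47*, 13–17.

Hansen, P. R. and C. Tong (2026). Tweedie's formula and score-driven updating. arXiv:2605.15902.

Harvey, A. C. (2013). *Dynamic Models for Volatility and Heavy Tails*. Cambridge University Press.

Kinouchi, O. and N. Caticha (1992). Optimal generalization in perceptrons. *Journal of Physics A 25*, 6243–6250.

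Koopman, S. J., A. Lucas, and M. Scharth (2016). Predicting time-varying parameters with parameter-driven and observation-driven models. *Review of Economics and Statistics 98*, 97–110.

Livieri, G. and G. Palmari (2026). Proper-score observation-driven filters: Local precision and stationary tracking risk. arXiv:2608.02828.

Masreliez, C. J. (1975). Approximate non-Gaussian filtering with linear state and observation relations. *IEEE Transactions on Automatic Control 20*, 107–110.

Mourrat, J.-C. (2021). Hamilton-Jacobi equations for mean-field disordered systems. *Annales Henri Lebesgue 4*, 453–484.

Payaró, M. and D. P. Palomar (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory 55*, 3613–3628.

Reeves, G. and H. D. Pfister (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Transactions on Information Theory 65*, 2252–2283.

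Vakili, A. and B. Hassibi (2008). A Stieltjes transform approach for studying the steady-state behavior of random Lyapunov and Riccati recursions. *47th IEEE Conference on Decision and Control*.

Vicente, R., O. Kinouchi, and N. Caticha (1998). Statistical mechanics of online learning of drifting concepts: A variational approach. *Machine Learning 32*, 179–201.

Yovits, M. C. and J. L. Jackson (1955). Linear filter optimization with game theory considerations. *IRE National Convention Record*, part 4, 193–199.

# Appendix

In Appendices A–C we take $\kappa=1$, so that $h=1/d$. The general case follows by replacing $\psi(t)$ with $\psi(\kappa t)$. We set $H(v)=H(1)$ for $v>1$.

## A Preliminary results

We use three standard facts.

**(G)** Let $X$ be a random vector with all moments finite, and let $\mathcal D$ be a $\sigma$-field. Let $U(r)=rX+W(r)$, with $W$ an independent Brownian motion, and put $\Omega(r)=\operatorname{Cov}(X\mid\mathcal D,U(r))$. Then $U(r)$ is sufficient for its own past, and
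$$\partial_rI(X;U(r)\mid\mathcal D)=\tfrac12\mathbb E\operatorname{tr}\Omega(r),\qquad \partial_r\mathbb E\operatorname{tr}\Omega(r)=-\mathbb E\|\Omega(r)\|_F^2 .$$
These identities also hold conditionally on $\mathcal D$. With several such channels, the expected posterior variances are continuously differentiable in the vector of precisions (Guo et al., 2005; Payaró and Palomar, 2009).

**(P)** Let $u^1,\dots,u^k$ be random vectors, jointly independent of a regressor $x$, whose coordinates have uniformly bounded fourth moments. Then the Prokhorov distance between the conditional law of $(x^\top u^l)_{l\le k}$ and the centered normal law with covariances $u^l\cdot u^{l'}/d$ tends to zero in probability. This is Lindeberg's theorem along subsequences, since $\max_j|u_j^l|/\sqrt d\to0$ in probability.

**(E)** For fixed $u$, we have $\mathbb Ee^{|x^\top u|}\le2e^{C|u|^2/d}$. Every exponential moment of $|\psi(t)|^2/d$, and hence of $|\lambda_i|$, is bounded for large $d$. Given $x_i$, the index $\lambda_i$ is normal with variance tending to one in probability. Its law therefore tends to that of $\Lambda$ in total variation.

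**Lemma A.1.** *We have $H(0+)=0$ and $H'=J/2$. The function $J$ is bounded, locally Lipschitz on $(0,1]$, and positive and strictly decreasing on $(0,1)$. Also $vJ(v)\le1$. Assumption EF.1 holds if $q$ is log-concave in $\lambda$, or if $Y=\Lambda+\epsilon$ with $\epsilon$ independent and self-decomposable.*

*Proof.* Put $U(r)=r\Lambda+W(r)$, $v=1/(1+r)$, $M=vU(r)$ and $w=\operatorname{Var}(\Lambda\mid Y,M)$. The variance decomposition gives $J=(v-\mathbb Ew)/v^2$, so $vJ\le1$. Apply (G) to
$$H=I(\Lambda;Y)+I(\Lambda;U(r)\mid Y)-I(\Lambda;U(r)).$$
This gives $\partial_rH=(\mathbb Ew-v)/2$, that is, $H'=J/2$. By (G) again,
$$\partial_rJ=\mathbb E(1-w/v)^2\ge(vJ)^2,\qquad \partial_r(vJ)=-\mathbb E[w(1-w/v)].$$
Since $\mathbb Ew^2\le3v^2$, the function $J$ is locally Lipschitz. It is nonincreasing in $v$. By DGP.3, $H(v)\le\mathbb E\,\mathrm{KL}(q_\Lambda\|q_M)\le Cv$, so $J$ is bounded.

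Suppose $J(v)=0$ for some $v<1$. Then $p_v(\cdot\,;m)$ does not depend on $m$. Gaussian convolution is injective on bounded continuous functions, so $q_\lambda$ does not depend on $\lambda$, contrary to DGP.3. Hence $J$ is positive on $(0,1)$, and the first inequality above makes it strictly decreasing.

Under log-concavity, the Brascamp-Lieb inequality gives $w\le v$, and EF.1 follows. In a location model, $vJ(v)=1-\mathbb E\operatorname{Var}(Z\mid Z+\epsilon/\sqrt v)$. For $v<v'$, self-decomposability says that $\epsilon/\sqrt v$ is distributed as $\epsilon/\sqrt{v'}$ plus independent noise. This again gives EF.1. ∎

By concavity,
$$\varphi(r)=\min_{0<v\le1}\{R(v)+rv/2\},\qquad H(v)=\min_{r\ge0}\{H^*(r)+rv/2\}.$$
Both expressions in (4.1) therefore equal the joint minimum of $R(v)+H^*(r)+rv/2$. As $H^*$ vanishes on $[J_0,\infty)$, the minimum is attained with $r\le J_0$. Its value lies in $(0,H(1)]$.

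**Lemma A.2.** *For every $\varepsilon>0$ there is a randomized map $y\mapsto\bar y$ into a finite set with the following properties. The induced probabilities $\bar q_\lambda$ are bounded away from zero and satisfy DGP.3. The induced function $\bar H$ satisfies $0\le H-\bar H\le\varepsilon$. Replacing $y_i$ by $\bar y_i$ loses at most $\varepsilon+o(1)$ of information about $\psi$ per observation, whatever other conditionally independent data are given.*

*Proof.* Mutual information is a supremum over finite partitions. Take a fine partition, and replace its output by a uniform one with small probability. We can thus arrange $I(\Lambda;Y\mid\bar Y)\le\varepsilon\wedge H(1)/2$. Then $H-\bar H=I(\Lambda;Y\mid\bar Y,M)\le\varepsilon$. In particular $\bar q_\lambda$ is not constant, and the bound in DGP.3 is inherited by data processing.

Let $p=p_1(\cdot\,;0)$ and $\Delta(\lambda)=\mathrm{KL}(q_\lambda\|p)-\mathrm{KL}(\bar q_\lambda\|\bar p)$. Use the law of $Y$ given $\bar Y$ as a reference measure. The information lost on observation $i$ is then at most $\mathbb E\Delta(\lambda_i)$. Convexity of KL gives $0\le\Delta(\lambda)\le Ce^{C|\lambda|}$. By (E), $\mathbb E\Delta(\lambda_i)\to\mathbb E\Delta(\Lambda)=I(\Lambda;Y\mid\bar Y)$. ∎

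## B The Bayes risk

For a $\sigma$-field $\mathcal D$ and a time $s$, write
$$m_s=\mathbb E[\psi(s)\mid\mathcal D],\quad \Omega_s=\operatorname{Cov}(\psi(s)\mid\mathcal D),\quad V_s=\operatorname{tr}\Omega_s/d,\quad \chi_s=\mathbb E\|\Omega_s\|_F/d .$$
We have $V_s+|m_s|^2/d=\mathbb E[|\psi(s)|^2/d\mid\mathcal D]\to1$ in $L^1$.

Let $\psi^1,\psi^2,\dots$ be conditionally independent posterior draws of $\psi(s)$, and put $e^l=\psi^l-m_s$. Each draw has the same marginal law as $\psi(s)$. Given $\mathcal D$, the variable $e^1\cdot e^2$ has second moment $\|\Omega_s\|_F^2$, and $m_s\cdot e^1$ has second moment at most $|m_s|^2\|\Omega_s\|_F$. Hence $\chi_s\to0$ implies
$$\psi^1\cdot\psi^2/d-(1-V_s)\to0,\qquad |\psi(s)-m_s|^2/d-V_s\to0\tag{B.1}$$
in probability, and in $L^1$ by uniform integrability.

**Lemma B.1.** *Let $x$ be a regressor independent of $(\psi,\mathcal D)$, and let $y$ have conditional density $q(\cdot\,;x^\top\psi(t))$. There are bounded functions $\eta$ and $\varpi$, tending to zero at zero and depending only on the model, such that for large $d$ and $|t-s|\le\delta$,*
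$$\big|I(\psi;y\mid x,\mathcal D)-\mathbb EH(V_s)\big|\le\eta(\delta)+\varpi(\chi_s+1/d).$$

*Proof.* First let $s=t$. The difference is bounded, so it suffices to show that it vanishes along every sequence with $d\to\infty$ and $\chi_t\to0$. The modulus $\varpi$ can then be chosen concave and nondecreasing. By Lemma A.2, we may assume that $y$ takes finitely many values. We may also assume that $V_t$ converges in law to some $V\in[0,1]$.

By (P) and (B.1), the vector $(x^\top\psi^l)_{l\le k}$ converges in law to $(M+\sqrt VZ_l)_{l\le k}$. Here $M\sim\mathcal N(0,1-V)$ given $V$, and the $Z_l$ are independent standard normal variables.

The $k$th moment of the predictive probability of an outcome $y$ is $\mathbb E\prod_{l\le k}q(y;x^\top\psi^l)$. It therefore tends to $\mathbb E\,p_V(y;M)^k$. So each predictive probability converges in law, and the expected predictive entropy converges. Subtracting the expected entropy of $q(\cdot\,;x^\top\psi(t))$ gives the limit $\mathbb EH(V)$.

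For general $s$, the Cauchy-Schwarz inequality bounds the expected nuclear norm of $(\Omega_t-\Omega_s)/d$ by $C(\mathbb E|\psi(t)-\psi(s)|^2/d)^{1/2}$. This controls both $\mathbb E|V_t-V_s|$ and $|\chi_t-\chi_s|$. The claim follows because $c_b$ is continuous, $H$ is Lipschitz, and $\varpi$ is subadditive. ∎

Fix $T$ and $L$. Let $n\le Td$, and let $s_1,\dots,s_L$ be any times. For $u\in[0,1]$ and $r\in[0,\infty)^L$, let $\mathcal D_{u,r}$ consist of:

- each pair $(x_i,y_i)$, $i\le n$, retained independently with probability $u$, together with the retention indicators;
- the side observations $U_\ell=r_\ell\psi(s_\ell)+W_\ell(r_\ell)$, $\ell\le L$.

Write $V_\ell$ and $\chi_\ell$ for the resulting quantities at time $s_\ell$, and put $v_\ell(u,r)=\mathbb EV_\ell$.

**Lemma B.2.** *For every bounded box in $r$, uniformly in $u$, we have $\int(\chi_\ell+\mathbb E|V_\ell-v_\ell|)\,dr\to0$.*

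*Proof.* By (G), $\chi_\ell^2\le-d^{-1}\partial_{r_\ell}v_\ell$. Integration proves the claim for $\chi_\ell$.

Let $\iota(r)$ be the log density of the posterior relative to the prior, evaluated at the true $\psi$. We first show that, uniformly in $u$ and bounded $r$,
$$\mathbb E|\iota(r)-\mathbb E\iota(r)|=o(d).\tag{B.2}$$
Let $\bar\iota$ be its counterpart after the coarsening in Lemma A.2. The difference $\iota-\bar\iota$ has mean at most $n(\varepsilon+o(1))$. Its negative part has mean at most $\mathbb Ee^{-(\iota-\bar\iota)}\le1$. It thus suffices to prove (B.2) for finitely many outcomes, with probabilities bounded away from zero.

In that case $\iota=\mathcal L(\psi)-\mathcal Z$, where
$$\mathcal L(\psi')=\sum_{i\text{ retained}}\log q(y_i;x_i^\top\psi'(t_i))+\sum_\ell\big\{U_\ell\cdot\psi'(s_\ell)-r_\ell|\psi'(s_\ell)|^2/2\big\},$$
and $\mathcal Z$ is the logarithm of the prior integral of $e^{\mathcal L}$. Given $\psi$, the terms of the first sum in $\mathcal L(\psi)$ are independent and bounded. By (P), their conditional means converge to a constant. The second sum obeys a law of large numbers over coordinates. Hence $\mathcal L(\psi)$ satisfies (B.2).

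Changing one observation or its indicator changes $\mathcal Z$ by at most $C$, and $\nabla_{U_\ell}\mathcal Z=m_{s_\ell}$. The Efron-Stein and Gaussian Poincaré inequalities give $\mathbb E\operatorname{Var}(\mathcal Z\mid\psi)=O(d)$.

Next, view $\mathbb E[\mathcal Z\mid\psi]$ as a function of the separate arguments $\psi(t_i)$ and $\psi(s_\ell)$. The argument $\psi(t_i)$ affects only the law of $y_i$. By Pinsker's inequality, DGP.3 and (E), the local Lipschitz constant in this argument is at most $Cd^{-1/2}e^{C|\psi(t_i)|^2/d}$. The gradient in $\psi(s_\ell)$ is $r_\ell\mathbb E[m_{s_\ell}\mid\psi]$. All arguments are images of one standard normal vector under linear maps of bounded norm. The Poincaré inequality gives
$$\operatorname{Var}\mathbb E[\mathcal Z\mid\psi]\le C\,\mathbb E\Big(\sum_{i\le n}d^{-1/2}e^{C|\psi(t_i)|^2/d}+\sum_\ell r_\ell|m_{s_\ell}|\Big)^2=O(d).$$
This proves (B.2).

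Finally, let $e_\ell$ be the $\ell$th unit vector. Applying (G) conditionally on $\mathcal D_{u,r}$ yields
$$X:=\frac2{\varepsilon d}\mathbb E[\iota(r+\varepsilon e_\ell)-\iota(r)\mid\mathcal D_{u,r}]=\frac1\varepsilon\int_0^\varepsilon\mathbb E[V_\ell(r+ze_\ell)\mid\mathcal D_{u,r}]\,dz\le V_\ell(r).$$
By (B.2), $\mathbb E|X-\mathbb EX|\to0$. Therefore
$$\mathbb E|V_\ell-v_\ell|\le2\{v_\ell(u,r)-v_\ell(u,r+\varepsilon e_\ell)\}+o(1).$$
The right-hand side integrates to at most $C\varepsilon+o(1)$, and $\varepsilon$ is arbitrary. ∎

### Proof of Theorem 1(a)

Take $T=L\delta$, $s_\ell=\ell\delta$ and $n=\lfloor Td\rfloor$. Put $F(u,r)=I(\psi;\mathcal D_{u,r})/d$. By the chain rule, $F(1,0)=d^{-1}\sum_{i\le n}\mathcal K_i$.

**I. An approximate differential equation.** By (G), $\partial_{r_\ell}F=v_\ell/2$. Also, $F$ is a polynomial in $u$, with
$$\partial_uF=d^{-1}\sum_{i\le n}I(\psi;y_i\mid x_i,\mathcal D^{(i)}),$$
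where $\mathcal D^{(i)}$ omits observation $i$.

The data $\mathcal D_{u,r}$ coincide with $\mathcal D^{(i)}$ on an independent event of probability $1-u$. Thus the values of $\chi_\ell$ and $\mathbb E|V_\ell-v_\ell(u,r)|$ under $\mathcal D^{(i)}$ are at most $(1-u)^{-1}$ times those under $\mathcal D_{u,r}$. Apply Lemma B.1 with $s=s_\ell$ to each $t_i\in(s_\ell-\delta,s_\ell]$, and then apply Lemma B.2. Since $\partial_uF$ is bounded, values of $u$ near one contribute arbitrarily little. We obtain
$$\Big|\partial_uF-\delta\sum_\ell H(v_\ell)\Big|\le T\eta(\delta)+\zeta_d(u,r),\tag{B.3}$$
where $\zeta_d\ge0$ tends to zero in $L^1$ on bounded sets.

**II. The Gaussian endpoint.** Suppose each $\xi_b$ is observed at every point of $\delta\mathbb Z$ with precision $\delta z$. The weighted posterior variance at a grid point is
$$\nu_\delta(z)=\sum_b\frac{\pi_b}{2\pi}\int_{-\pi/\delta}^{\pi/\delta}\frac{f_{b,\delta}}{1+zf_{b,\delta}}\,d\omega,\qquad f_{b,\delta}(\omega)=\sum_{k\in\mathbb Z}f_b(\omega+2\pi k/\delta).$$
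As $\delta\downarrow0$, we have $f_{b,\delta}1_{[-\pi/\delta,\pi/\delta]}\to f_b$ in $L^1$. Hence $\nu_\delta\to2\varphi'$ uniformly, and $\varphi_\delta(\rho):=\frac12\int_0^\rho\nu_\delta(z)\,dz$ tends to $\varphi(\rho)$ locally uniformly.

For a constant profile, martingale convergence gives
$$\lim_{L\to\infty}\lim_dF(0,\delta\rho\mathbf 1)/T=\varphi_\delta(\rho).\tag{B.4}$$
For an arbitrary profile $\rho\in[0,J_0]^L$, integrate along the path $z\mapsto(\rho_\ell\wedge z)_{\ell\le L}$. At each point of this path, less is observed than in the experiment that defines $\nu_\delta(z)$. Therefore, uniformly in $\rho$,
$$F(0,\delta\rho)=\frac\delta2\int_0^\infty\sum_{\ell:\rho_\ell>z}v_\ell\big(0,\delta(\rho\wedge z)\big)\,dz\ \ge\ \delta\sum_\ell\varphi_\delta(\rho_\ell)-o(1).\tag{B.5}$$

**III. Upper bound.** Fix a scalar $\rho\ge0$. For $z\in(0,\varepsilon)^L$, follow the line $r(u)=z+(1-u)\delta\rho\mathbf 1$. By (B.3),
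$$\frac d{du}F(u,r(u))\le\delta\sum_\ell\{H(v_\ell)-\rho v_\ell/2\}+T\eta(\delta)+\zeta_d\le TH^*(\rho)+T\eta(\delta)+\zeta_d .$$
Integrate in $u$ and average over $z$. The function $F$ is Lipschitz in $r$, uniformly in $d$. Letting $d\to\infty$, then $\varepsilon\downarrow0$, and using (B.4) gives
$$\limsup_{L\to\infty}\limsup_dF(1,0)/T\le\varphi_\delta(\rho)+H^*(\rho)+\eta(\delta).\tag{B.6}$$

**IV. Lower bound.** Choose a smooth nonincreasing function $\tilde J:\mathbb R\to[0,J_0]$ within $\varepsilon$ of $J$ on $[0,1]$. For $v\in[0,1]$, we then have $H(v)-\tilde J(v)v/2\ge H^*(\tilde J(v))-\varepsilon$. Note that $v_\ell\le1+o(1)$. Solve
$$r_\ell'(u)=-\delta\tilde J\big(v_\ell(u,r(u))\big),\qquad r(1)=z\in(0,\varepsilon)^L,$$
backwards in $u$. The solution stays in $(0,\varepsilon+\delta J_0]^L$.

The backward vector field has divergence $\delta\sum_\ell\tilde J'(v_\ell)\partial_{r_\ell}v_\ell\ge0$. By Liouville's formula, the injective map $z\mapsto r(u)$ has Jacobian at least one. The average over $z$ of $\int_0^1\zeta_d(u,r(u))\,du$ is therefore at most $\varepsilon^{-L}\|\zeta_d\|_{L^1}$, which tends to zero. Choose $z=z_d$ for which this integral tends to zero.

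Put $\rho_\ell=\int_0^1\tilde J(v_\ell(u,r(u)))\,du$, so that $r(0)=z+\delta\rho$. Integrate (B.3) along the path, and use the convexity of $H^*$ and (B.5):
$$\begin{aligned}F(1,z)&\ge F(0,\delta\rho)+\delta\sum_\ell H^*(\rho_\ell)-T\{\eta(\delta)+\varepsilon\}-o(1)\\&\ge T\min_{0\le r\le J_0}\{\varphi_\delta(r)+H^*(r)\}-T\{\eta(\delta)+\varepsilon\}-o(1).\end{aligned}$$
Let $d\to\infty$, then $\varepsilon\downarrow0$, and then $\delta=T/L\downarrow0$. For every $T$, we obtain
$$\liminf_dF(1,0)\ge TH(v_B).\tag{B.7}$$

**V. From averages to fixed dates.** Monotonicity of $\mathcal K_i$ gives, for $t<T$,
$$T\mathcal K_{\lfloor Td\rfloor}-o(1)\le F(1,0)\le t\mathcal K_1+T\mathcal K_{\lfloor td\rfloor}.$$
The second inequality and (B.7), with $T\to\infty$, prove the lower bound in (a). The first inequality and (B.6), with $\delta\downarrow0$ and the minimizing $\rho$, prove the upper bound. ∎

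### Proof of Theorem 1(b)

Fix $t>0$ and put $n'=\lfloor\sqrt d\rfloor$. The sequence $\mathcal E_i$ is bounded and nonincreasing. We can therefore choose $i=i_d\in[td,(t+1)d]$ with $\mathcal E_i-\mathcal E_{i+n'}\to0$. Let $m$, $\Omega$, $V$ and $\chi$ refer to $\psi(t_i)$ given $\mathcal F_{i-1}$.

**I. We show that $\chi\to0$.** Put $m^+=\mathbb E[\psi(t_i)\mid\mathcal F_{i+n'-1}]$. Mean-square continuity of $\psi$ gives
$$\mathbb E|m^+-m|^2/d\le\mathcal E_i-\mathcal E_{i+n'}+o(1)\to0 .$$
Since $J(1)>0$, there is a bounded function $G$ with $\mathbb E[\Lambda G(Y)]=1$. Draw $\psi'$ from the posterior of $\psi(t_i)$ given $\mathcal F_{i-1}$, conditionally independently of everything else. Consider
$$\frac1{n'}\sum_{k=i}^{i+n'-1}G(y_k)\,x_k^\top\psi' .$$
Given $(\psi,\psi')$, the summands are independent. By (P), their conditional means equal $\psi'\cdot\psi(t_i)/d+o(1)$ in $L^2$, uniformly in $k$. So this average estimates $\psi'\cdot\psi(t_i)/d$ with vanishing MSE.

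The conditional mean of that target given $(\mathcal F_{i+n'-1},\psi')$ is $\psi'\cdot m^+/d$, which does at least as well. It follows that $\psi'\cdot(\psi(t_i)-m)/d\to0$ in probability. Bounded fourth moments give convergence in $L^2$. The second moment of this variable is at least $\mathbb E\|\Omega\|_F^2/d^2$, so $\chi\to0$.

**II. We show that $\mathbb E\{H(v_B)-H(V)\}_+\to0$.** Add one side observation $U=r\psi(t_i)+W(r)$, and let $V'$ and $\chi'$ be the resulting quantities. By Lemma B.2, we can choose $r=r_d\le\varepsilon$ so that $\chi'\to0$ and $\mathbb E|V'-\mathbb EV'|\to0$.

Consider the information about $\psi$ in the next $\lfloor\delta d\rfloor$ observations, given $(\mathcal F_{i-1},U)$. By the chain rule, it is at least
$$\sum_{k=i}^{i+\lfloor\delta d\rfloor-1}\mathcal K_k-I(\psi;U\mid\mathcal F_{i-1}),$$
and the last term is at most $C\varepsilon d$. The observations are independent given $\psi$, so their joint information is at most the sum of their individual informations. Part (a) and Lemma B.1 now give
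$$\liminf_dH(\mathbb EV')\ge H(v_B)-\eta(\delta)-C\varepsilon/\delta .$$
On the other hand, step I and (B.1) yield, in $L^1$,
$$V'\le\mathbb E\big[|\psi(t_i)-m|^2/d\mid\mathcal F_{i-1},U\big]=V+o(1).$$
Letting $\varepsilon\downarrow0$ and then $\delta\downarrow0$ proves the claim.

**III. Conclusion.** By step I and Lemma B.1, $\mathbb EH(V)=\mathcal K_i+o(1)$. Together with step II, this gives
$$\mathbb E|H(V)-H(v_B)|=\mathcal K_i-H(v_B)+o(1).$$
By (a), the upper limit of the right-hand side tends to zero as $t\to\infty$. The function $H$ is continuous and strictly increasing on $[0,1]$, and $\mathbb E(V-1)_+\to0$. Hence $\limsup_d|\mathcal E_{i_d}-v_B|\to0$ as $t\to\infty$. Monotonicity of $\mathcal E_i$ gives both assertions. ∎

## C The optimal filter

### Proof of Theorem 2(a)

Let $c_\rho$ be the posterior covariance kernel of $\xi_b$ in (4.3), for $\rho$ of bounded support. The resolvent identity reads
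$$c_\rho(t,t')-c_{\rho'}(t,t')=\int c_\rho(t,s)\{\rho'(s)-\rho(s)\}c_{\rho'}(s,t')\,ds,$$
and these kernels are bounded by $c_b(0)$. With mean-square continuity of $\xi_b$, this shows that $P[\rho]$ and the kernel in (c) are continuous. Since $P$ is nonincreasing in $\rho$, it also gives
$$P[\rho](t)-P[\rho'](t)\le C\int_0^t(\rho'-\rho)_+\,ds.\tag{C.1}$$

With constant $\rho=r$ and an infinite past, the error is $P_\infty(r)=2\varphi(r)/r$ (Yovits and Jackson, 1955). So $P[\rho]\ge P_\infty(J_0)>0$ whenever $\rho\le J_0$. The function $J$ is Lipschitz on $[P_\infty(J_0),1]$. By (C.1), Picard iteration from $v\equiv1$ converges to the unique solution. Moreover, Gronwall's inequality applied to $(v-w)_+$ shows that, for measurable $w$ with values in $[0,1]$,
$$w\ge P[J\circ w]\quad\Longrightarrow\quad w\ge v.\tag{C.2}$$

By stationarity and induction, every Picard iterate is nonincreasing in $t$ and lies above every root of (4.4). The same therefore holds for $v$. For each $t_0$, its limit satisfies
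$$P_\infty(J(v_\infty))\le v_\infty\le P_\infty(J(v(t_0))).$$
Letting $t_0\to\infty$ shows that $v_\infty$ is a root, and hence the largest one. ∎

### Proof of Theorem 2(b) and (c)

Fix $T$ and extend $\Gamma_b$ continuously to $[0,T]^2$. Write $g_k=g(t_k,y_k,x_k^\top\theta_k)$ and
$$\theta_{ij}(t)=\sum_{k<i}\Gamma_b(t,t_k)x_{kj}g_k,$$
so that $\theta_i=\theta_i(t_i)$. Let $\mathbb E_k$ denote expectation given $\mathcal F_{k-1}$ and the whole path $\psi$.

**I. Moment bounds.** Split $x_kg_k$ into its $\mathbb E_k$-mean and a martingale difference. Bessel's inequality and (E) give
$$|\mathbb E_kx_kg_k|/\sqrt d\le h(\mathbb E_kg_k^2)^{1/2}\le Ch\big(e^{C|\psi(t_k)|^2/d}+|\theta_k|/\sqrt d\big).$$
For $p\ge2$, let $a_i=\sup_t\big\||\theta_i(t)|/\sqrt d\big\|_{L^p}$. Burkholder's inequality in Hilbert space yields $a_i^2\le Ch\sum_{k<i}(1+a_k^2)$. Hence $a_i$ is bounded for $t_i\le T$ and large $d$.

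Let $\bar g(\lambda,m)=\int g(t,y,m)q_\lambda\,dy$. The squared Hellinger distance is at most KL, so DGP.3 and the Cauchy-Schwarz inequality give
$$|\bar g(\lambda,m)-\bar g(\lambda',m')|\le C|m-m'|+C(1+|m|)e^{C(|\lambda|+|\lambda'|)}|\lambda-\lambda'| .$$
Deleting the $j$th term from both indices makes $\bar g$ independent of the centered variable $x_{kj}$. With the bounds on $a_k$, it follows that $\|\mathbb E_kx_{kj}g_k\|_{L^p}\le Ch(1+\|\theta_{kj}\|_{L^p})$. Burkholder's and Gronwall's inequalities now bound every moment of $\theta_{ij}(t)$, uniformly in $i$, $j$ and $t$. Thus (P) applies to the filter.

**II. The limit equations.** For $(\mu,\tau)\in\mathbb R^2$, let $\Theta=\mu\Lambda+(\tau-\mu^2)_+^{1/2}Z'$, where $Z'$ is standard normal and independent of $(\Lambda,Y)$. With $g=g(s,Y,\Theta)$, define
$$B=\mathbb E\,\partial_mg,\qquad A=\mathbb E[\Lambda g]-\mu B,\qquad \Sigma=\mathbb Eg^2 .$$
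Integration by parts in $Z'$ shows that these functions are locally Lipschitz in $(\mu,\tau)$. They are continuous in $s$, and satisfy $|B|\le C$ and $A^2+\Sigma\le C(1+\mu^2+|\tau|)$.

Let $X$ be centered, jointly normal with $(\Lambda,\Theta)$, and independent of $Y$ given these two. Integration by parts conditionally on $\Lambda$ gives
$$\mathbb E[Xg]=A\operatorname{Cov}(X,\Lambda)+B\operatorname{Cov}(X,\Theta).\tag{C.3}$$

Consider the group averages
$$N_b(t_i;t,t')=d_b^{-1}\sum_{j\in b}\theta_{ij}(t)\psi_j(t'),\qquad Q_b(t_i;t,t')=d_b^{-1}\sum_{j\in b}\theta_{ij}(t)\theta_{ij}(t').$$
Their increments in $i$ are $O(h)$ in every $L^p$, so their martingale parts are $O(h^{1/2})$. By (P), (C.3) and step I, their conditional mean increments equal $h$ times the right-hand sides below, up to an error that is uniformly $o(h)$ in every $L^p$:
$$\begin{aligned}\partial_sN_b(s;t,t')&=\Gamma_b(t,s)\{Ac_b(t'-s)+BN_b(s;s,t')\},\\ \partial_sQ_b(s;t,t')&=\Gamma_b(t,s)\{AN_b(s;t',s)+BQ_b(s;t',s)\}\\&\quad+\Gamma_b(t',s)\{AN_b(s;t,s)+BQ_b(s;t,s)\}+\Gamma_b(t,s)\Gamma_b(t',s)\Sigma .\end{aligned}\tag{C.4}$$
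The coefficients are evaluated at $\mu(s)=\sum_b\pi_bN_b(s;s,s)$ and $\tau(s)=\sum_b\pi_bQ_b(s;s,s)$.

System (C.4), started from zero, is a locally Lipschitz equation in continuous functions of $(t,t')$. It therefore has a unique local solution. Given the resulting functions $A(s)$, $B(s)$ and $\Sigma(s)$, the system is linear. By Itô's formula, its solution is $N_b=\mathbb E[\vartheta_b(s;t)\xi_b(t')]$ and $Q_b=\mathbb E[\vartheta_b(s;t)\vartheta_b(s;t')]$, where
$$\vartheta_b(s;t)=\int_0^s\Gamma_b(t,u)\big[\{A\xi_b(u)+B\vartheta_b(u;u)\}\,du+\sqrt\Sigma\,dW_b(u)\big].\tag{C.5}$$
By the Cauchy-Schwarz inequality, the right-hand sides of (C.4) are at most $C\{1+\max_b\sup_tQ_b(s;t,t)\}$ in absolute value. So the solution is global.

The same linear bound applies to the empirical averages in $L^p$, with $C$ independent of $p$ and an error $o(1)$. Gronwall's inequality gives $\limsup_d\sup_{i,t}\|Q_b(t_i;t,t)\|_{L^p}\le C_0$ for every $p$. Each empirical average thus lies in a fixed compact set, with probability tending to one uniformly in its arguments. On that set (C.4) is Lipschitz, and its complement contributes $o(1)$. A further use of Gronwall's inequality, for the supremum over $(t,t')$ of the $L^1$ errors, proves convergence to the solution of (C.4).

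For $i=\lfloor td\rfloor$, the MSE therefore tends to $\mathbb E(\Lambda-\Theta)^2$, and $(\lambda_i,x_i^\top\theta_i)$ converges in law to $(\Lambda,\Theta)$. Both are evaluated at $(\mu(t),\tau(t))$.

**III. Lower bound.** Let $w(s)=\operatorname{Var}(\Lambda\mid\Theta)$ and $M=\mathbb E[\Lambda\mid\Theta]$. If $w>0$, then (C.3) with $X=\Lambda-M$ gives $A=\mathbb E[S_w(Y,M)g]$. Hence
$$A^2\le\Sigma J(w).$$
By continuity in $\tau$, this also holds when $w=0$.

Put $\rho=A^2/\Sigma$, with $0/0=0$. By (C.5), $\vartheta_b(t;t)$ is a function of observations of the form (4.3) up to time $t$. Consequently,
$$w(t)=\min_{z\in\mathbb R}\sum_b\pi_b\mathbb E\{\xi_b(t)-z\vartheta_b(t;t)\}^2\ge P[\rho](t)\ge P[J\circ w](t).$$
By (C.2), $w\ge v$, which proves the MSE bound. By lower semicontinuity of KL, the lower limit of the KL risk is at least
$$\mathbb E\,\mathrm{KL}(q_\Lambda\|p(\cdot\,;\Theta))\ge I(\Lambda;Y\mid\Theta)=H(w(t))\ge H(v(t)).$$

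**IV. Attainment.** Under SD, the law of $\Lambda$ given $(Y,M)=(y,m)$ is a $1/v$-strongly log-concave law, reweighted by $e^{\ell_2}$. Since $\ell_2$ is uniformly Lipschitz, all moments about the mode of the unweighted law are bounded, uniformly in $y$ and $m$.

The first three $m$-derivatives of $S_v$ are the posterior cumulants of orders $k=2,3,4$ divided by $v^k$, with $1/v$ subtracted when $k=2$. They are therefore bounded for $v\in[v_S,1]$. At $m=0$, the mode is at most $v|\partial_\lambda\ell_1(y,0)|$ in absolute value. Thus $|S_v(y,0)|\le|\partial_\lambda\ell_1(y,0)|+C$, and the filter in (c) is admissible.

At $\mu=\tau=1-v$, we have $\Theta=M$, and
$$\Sigma=J(v),\qquad B=\mathbb E\operatorname{Var}(\Lambda\mid Y,M)/v^2-1/v=-J(v),\qquad A=vJ(v)+(1-v)J(v)=J(v).$$
With these coefficients and the stated kernel, (C.5) is the innovations representation of $\mathbb E[\xi_b(t)\mid O_b(u),u\le s]$. Its moments satisfy $\mu=\tau=1-P[J\circ v]=1-v$. They therefore form the unique solution of (C.4), and the MSE tends to $v(t)$.

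Finally, write
$$\mathrm{KL}(q_\lambda\|p_v(\cdot\,;m))=\mathrm{KL}(q_\lambda\|p_v(\cdot\,;0))-\int_0^m\!\!\int S_v(y,z)q_\lambda\,dy\,dz .$$
The first term is at most $Ce^{C|\lambda|}$, and its expectation converges by (E). The second is continuous in $(\lambda,m)$ and uniformly integrable by step I. So the KL risk tends to $H(v(t))$. ∎

## D Efficiency

Put $r_S=J(v_S)>0$ and $\beta=r_Sv_S\le1$. By (4.4), $2\varphi(r_S)=\beta$.

### Proof of Theorem 3(a)

Since $H$ is strictly concave, $H^*$ is differentiable at $r_S$ with derivative $-v_S/2$. Moreover, $\varphi(r_S)+H^*(r_S)=H(v_S)$. The derivative of $\varphi+H^*$ at $r_S$ is $\varphi'(r_S)-\varphi(r_S)/r_S$. This is negative, because $\varphi$ is strictly concave and $\varphi(0)=0$. By (4.1), $v_B<v_S$.

As $\kappa\downarrow0$, dominated convergence gives $\varphi(J_0)\to0$. Since $J(1)\le r_S\le J_0$, we have $v_S\le2\varphi(J_0)/r_S\to0$, and so $r_S\to J_0$. This gives the required upper bound for $v_S$.

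For $r\le(1-\varepsilon)J_0$, the function $H^*(r)$ is bounded below by a positive constant. For larger $r$, concavity gives $\varphi(r)\ge(1-\varepsilon)\varphi(J_0)$. Thus $J_0v_B/2\ge H(v_B)\ge(1-o(1))\varphi(J_0)$, which is the matching lower bound. ∎

### Proof of Theorem 3(b)

Substituting $\omega\mapsto k^{1/\alpha}\omega$ in the definition of $\varphi$ and using EF.2 gives $\varphi(kr)\ge k^{1/\alpha}\varphi(r)$ for $k\ge1$. Hence, for $0<z\le1$,
$$R(zv_S)\ge\frac\beta2\sup_{k\ge1}\{k^{1/\alpha}-kz\}\ge\frac\beta2\log\frac1{C_\alpha z}.\tag{D.1}$$

To verify the second inequality, first let $z\le1/\alpha$. Put $y=(\alpha z)^{-1/(\alpha-1)}\ge1$ and $k=y^\alpha$. Then
$$k^{1/\alpha}-kz=(\alpha-1)\frac y\alpha\ge(\alpha-1)\log\frac{ey}\alpha=\log\frac1{C_\alpha z}.$$
For $z>1/\alpha$, take $k=1$. The function $1-z+\log(C_\alpha z)$ is increasing on $(0,1]$, and we have just shown that it is nonnegative at $1/\alpha$. This proves (D.1).

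By EF.1, $H'(v)\le\beta/(2v)$ for $v\le v_S$. Note that $C_\alpha>1$. For $z\le1/C_\alpha$, (D.1) gives
$$H(v_S/C_\alpha)-H(zv_S)\le\frac\beta2\log\frac1{C_\alpha z}\le R(zv_S).$$
Thus $H(v)+R(v)\ge H(v_S/C_\alpha)$ for $v\le v_S/C_\alpha$. The same holds for larger $v$, because $R\ge0$. By (4.1), $v_B\ge v_S/C_\alpha$. Integrating $H'(v)\le\beta/(2v)$ from $v_B$ to $v_S$ gives the KL bound. ∎

### Proof of Theorem 3(c)

Take $q_\lambda=\mathcal N(\lambda,\sigma^2)$ and one group with $f(\omega)\propto(1+\omega^2)^{-\alpha/2}$. All assumptions hold. Write $\varphi(r)=\kappa\varphi_1(r/\kappa)$. The substitution used in (b) shows that $\varphi_1(r)/r^{1/\alpha}$ increases to a finite limit $c>0$.

Define $r_\kappa$ and $\bar r_\kappa$ by $2\varphi(r_\kappa)=1$ and $2\kappa c(\bar r_\kappa/\kappa)^{1/\alpha}=1$. As $\kappa\downarrow0$, we have $\bar r_\kappa\to\infty$ and $r_\kappa/\bar r_\kappa\to1$.

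Since $2\varphi(r_S)\le1$, we have $\sigma^2+v_S=1/r_S\ge1/r_\kappa$. Since $2\varphi(k\bar r_\kappa)\le k^{1/\alpha}$ for all $k\ge0$,
$$2R(\alpha^{-\alpha}/\bar r_\kappa)\le\sup_{k\ge0}\{k^{1/\alpha}-k\alpha^{-\alpha}\}=\alpha-1 .$$
For small $\kappa$, (4.1) now gives $\sigma^2+v_B\le(\sigma^2+\alpha^{-\alpha}/\bar r_\kappa)e^{\alpha-1}$. Let $\sigma\downarrow0$ and then $\kappa\downarrow0$. In view of (b), $v_S/v_B\to C_\alpha$ and
$$H(v_S)-H(v_B)=\tfrac12\log\frac{\sigma^2+v_S}{\sigma^2+v_B}\to\tfrac12\log C_\alpha .\qquad∎$$

### Proof of Proposition 1

Here $p_v(y;m)=\{1+\frac12e^{-\gamma^2v/2}\cos(y-\gamma m)\}/(2\pi)$. Hence $0<J(v)\le\gamma^2e^{-\gamma^2v}$. Also $H(v)=H_\circ(\gamma^2v)$, for a strictly increasing function $H_\circ$ that does not depend on $\gamma$.

Take $a_0=4\{H_\circ(2)-H_\circ(1)\}$ and $\gamma^2\ge2$. Evaluating (4.1) at $v=\gamma^{-2}$ and using (3.1) gives $H(v_B)\le H_\circ(1)+a_0/4=H_\circ(2)$. Thus $v_B\le2/\gamma^2$.

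Equation (4.4) reads $v^2J(v)=2a_0\gamma^{-2}(1-v)$. At any fixed $v\in(0,1)$, the left-hand side is the smaller one for large $\gamma$. At $v=1$, it is the larger one. The largest root therefore tends to one. ∎
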